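# The Price of a Recurring Task in Multi-armed Bandit with Finite Set of Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that meets a bandit task for the second time cannot be sure that it is not facing a new task that looks the same. We ask what this doubt costs in the sequential transfer problem of Azar, Lazaric and Brunskill (2013), when the unknown models are drawn from a continuous prior. We determine the optimal Bayes regret, with its leading constant, as the episode length $n$ grows. A first visit costs Lai's $\kappa\log^2 n$. With binary rewards and $K$ arms, a return visit costs exactly the fraction $1/(K+4)$ of this amount as long as some model is still unseen. With three or more reward values the fraction is zero. Requiring a guarantee against negative transfer on every task raises it to one.

## 1 Introduction

Transfer is useful because tasks come back. A tutoring system meets the same kinds of students again and again, and an advertising system meets the same kinds of audiences. The most basic quantity in such a setting is the cost of a task that has already been solved once.

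Azar et al. (2013) formalized this setting for the multi-armed bandit. Each of $J$ episodes of length $n$ is governed by one of $m$ unknown models, whose identity is hidden. Their algorithm *tUCB* estimates the models across episodes, and its regret bound on each task is never worse than that of *UCB*. They left open whether such a strategy is optimal for the cumulative regret, or whether early episodes should do more to identify the models.

In this paper we ask **how much a second visit costs, compared with the first**. While some model is still unseen, a familiar-looking task may be a new one whose best arm differs from that of the old one. The learner must explore enough to guard against this possibility. For a single task drawn from a smooth prior, Lai (1987) showed that the optimal regret is asymptotically $\kappa\log^2 n$. To our knowledge, no corresponding result is known for hidden recurring tasks (see Sec. D for related work).

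We prove that, for fixed $J$ and $n\to\infty$, the optimal Bayes regret with binary rewards is

$$
(\kappa+o(1))\log^2 n\;\cdot\;\mathbb E\Big[\#\{\text{first visits}\}+\frac{\#\{\text{repeats made before every model has appeared}\}}{K+4}\Big].
$$

The fraction $1/(K+4)$ depends neither on the prior nor on the frequencies of the tasks. The lower bound measures the volume of the new models that can imitate an old one (Sec. 3). The matching algorithm, *rUCB*, shrinks this volume by pulling clearly bad arms far more often than *UCB* would (Sec. 4). Both halves of the question of Azar et al. are answered in this regime. We compute the exact price of a guarantee against negative transfer, and we show that for $K\ge3$ no learner that plays the first task with *UCB* is optimal. Sec. 5 evaluates the constants on an example.

## 2 Preliminaries

There are $K\ge2$ arms. Rewards lie in a known set $V\subset[0,1]$ with $d+1\ge2$ elements. Let $\mathcal P$ be the $d$-dimensional simplex of distributions on $V$, with the $\ell_1$ norm $\|\cdot\|$. The mean $\mu(\nu)$ and the variance $\sigma^2(\nu)$ are both 1-Lipschitz on $\mathcal P$.

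A model is a vector $\theta=(\nu_1,\dots,\nu_K)\in\mathcal P^K$. We write $\mu_i$ and $\sigma_i^2$ for the mean and variance of arm $i$, $\mu_*=\max_i\mu_i$, and $\Delta_i=\mu_*-\mu_i$. The difference between the two largest means is $\Delta_{\min}$.

The unknown models are $\Theta=(\theta_1,\dots,\theta_m)$. Episode $j$ has a hidden label $z_j\in\{1,\dots,m\}$ and consists of $n$ pulls in the model $\theta_{z_j}$.

**Assumption 1.** The $mK$ distributions in $\Theta$ are drawn independently from a prior on $\mathcal P$ whose density is bounded above and below by positive constants. The labels are independent of $\Theta$ and are drawn i.i.d. from a distribution $\rho$ with full support.

Let $T_i^j$ be the number of pulls of arm $i$ in episode $j$. The regret is

$$
\mathcal R_J=\sum_{j=1}^J\mathcal R^j,\qquad \mathcal R^j=\sum_i T_i^j\,\Delta_i(\theta_{z_j}).
$$

For a label sequence $z$, let $r_j(\Theta,z)=\mathbb E[\mathcal R^j\mid\Theta,z]$ and $\bar r_j(z)=\mathbb E[\mathcal R^j\mid z]$.

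We let $n\to\infty$ with $K,V,m,J,\rho$ and the prior fixed. A learner is a sequence of algorithms indexed by $n$. We write $L=\log n$ and $\log_+x=\max\{\log x,0\}$. Inequalities are meant for large $n$, and $C$ is a constant that may change from line to line.

**Definition 1.** Episode $j$ is a *first visit* if $z_j\notin\{z_1,\dots,z_{j-1}\}$. Otherwise it is a *repeat*. A repeat is *closed* if all $m$ labels occur among $z_1,\dots,z_{j-1}$, and *open* if they do not. We denote the numbers of first visits and of open repeats by $N_{\rm first}$ and $N_{\rm open}$.

**Definition 2.** A learner is *safe* if there is a constant $c$ such that $r_j(\Theta,z)\le L^c/\Delta_{\min}(\theta_{z_j})$ for all $\Theta$, $z$ and $j$.

Safety is a weak form of the absence of negative transfer. Any learner that meets the regret bound of *UCB* on every task is safe.

Finally we define two constants. For $\nu$ drawn from the prior, let $\psi$ be the density of the measure $S\mapsto\mathbb E[\sigma^2(\nu)\mathbf 1\{\mu(\nu)\in S\}]$. Let $M$ be the largest of $K-1$ independent copies of $\mu(\nu)$. We set

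$$
\kappa=\frac K2\,\mathbb E[\psi(M)],\qquad\qquad
\phi=\begin{cases}1/(K+4)&\text{if }d=1,\\ 0&\text{if }d\ge2.\end{cases}
$$

For $d=1$, $\kappa$ is the constant of Lai (1987). For Bernoulli arms with uniform means, $\psi(x)=x(1-x)$ and $\kappa=\frac{K-1}{2(K+1)}$.

## 3 Multi-armed Bandit with Unseen Models

We first show what no learner can avoid. The learner may know $m$, $J$, $\rho$ and the prior. The lemmas and proofs are in Sec. B.

**Theorem 1.** *Suppose that $\mathbb E[\mathcal R_J]\le L^c$ for some constant $c$. Then for every $z$ and $j$,*

$$
\bar r_j(z)\ge\begin{cases}(\kappa-o(1))L^2&\text{if $j$ is a first visit},\\ (\phi\kappa-o(1))L^2&\text{if $j$ is an open repeat}.\end{cases}
$$

**Remark (origin of $K+4$).** The following informal computation guides both the proof and the algorithm. Let $d=1$. The Bayes regret comes from tasks whose two best arms differ by a small gap $\Delta$. On a first visit, such a task costs about $2\sigma^2\log(n\Delta^2)/\Delta$.

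On a repeat, a new model can mislead the learner only if it meets three conditions.

- It agrees with the old model to within $n^{-1/2}$ on the old best arm.
- Its mean on the old runner-up lies in a window of width $\Delta$.
- It agrees with the old model to within $\sqrt\Delta$ on each of the other $K-2$ arms, because the learner can afford $1/\Delta$ pulls of each.

These models have volume $n^{-1/2}\Delta^{K/2}$, so $\log(n\Delta^2)$ is replaced by $\log_+(\sqrt n\,\Delta^{(K+4)/2})$. Integrating against $d\Delta/\Delta$ gives $L^2/4$ for a first visit and $L^2/(4(K+4))$ for a repeat.

Two natural restrictions on the learner make open repeats more expensive.

**Theorem 2.** *Suppose that $\mathbb E[\mathcal R_J]\le L^c$, and let $j$ be an open repeat for $z$.*

1. *If the learner is safe, then $\bar r_j(z)\ge(\kappa-o(1))L^2$.*
2. *Let $d=1$. Suppose that $\mathbb E[T_l^k\mid\Theta,z]\le L^c/\Delta_l^2$ for all $\Theta$, all suboptimal arms $l$, and all $k<j$ with $z_k=z_j$. Then $\bar r_j(z)\ge(\kappa/6-o(1))L^2$.*

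**Remark (identification and transfer).** Let $d=1$, $K\ge3$ and $m,J\ge2$. If the first episode is played with *UCB*, then by part 2 a repeat in the second episode costs at least the fraction $1/6$, which exceeds $1/(K+4)$. An optimal learner must therefore sample bad arms in the first episode for the sake of later ones.

## 4 Online Transfer with Recurring Tasks

### 4.1 The recurrence-UCB Bandit Algorithm

The algorithm *rUCB* needs neither the prior nor $\rho$. Its parameters are

$$
s_0=\lceil L^{3/2}\rceil,\qquad \xi=L^{-1/8},\qquad w(s)=(d+1)\sqrt{2L/s}.
$$

It uses two exploration levels, both of the form

$$
g(s)=\log_+(n^p/s^q)+\sqrt L. \tag{1}
$$

The full level $g_1$ has $p=q=1$. The reduced level $g_2$ has $p=\max\{1-d/2,0\}$ and $q=(K+4)/4$. Thus $\sqrt L\le g_2\le g_1\le2L$, and $p^2/q$ equals $1$ for $g_1$ and $\phi$ for $g_2$.

Let $\hat\nu_{i,s}$ be the empirical distribution of the first $s$ rewards of arm $i$ in the current episode, with mean $\hat\mu_{i,s}$ and variance $\hat\sigma^2_{i,s}$. The index of the arm is

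$$
B_{i,s}(g)=\hat\mu_{i,s}+\sqrt{2(\hat\sigma^2_{i,s}+\xi)\,g(s)/s}.
$$

The *record* of an episode lists the count $T_l$ and the empirical distribution $\hat\nu_l$ of every arm $l$. Two records are *separated* if $\|\hat\nu_l-\hat\nu_l'\|>w(T_l)+w(T_l')$ for some $l$. A stored record $(T'_l,\hat\nu'_l)_l$ *matches* the current record $(T_l,\hat\nu_l)_l$ if the two are not separated and $T_l\le L^2T_l'$ for all $l$. We write $T_{(2)}$ for the second largest current count.

> **Figure 1: One episode of the *rUCB* algorithm.**
>
> 1. Pull every arm $s_0$ times (*initial* pulls).
> 2. Look for $m$ pairwise separated stored records such that the current record is separated from all but one of them. If they exist, *commit*: play the most-pulled arm of the remaining record until the episode ends, and store nothing.
> 3. Otherwise, at each remaining step:
>    - If some arm has $T_l<\sqrt{T_{(2)}}$, pull it (*forced* pull).
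>    - If not, let $g=g_2$ when some stored record matches the current one, and $g=g_1$ when none does. Pull $\arg\max_iB_{i,T_i}(g)$ (*index* pull).
> 4. If the episode did not commit, store its record.

Separation adapts the compatibility test of Azar et al. (2013). The condition on the counts ensures that the reduced level is used only while the stored estimates are nearly as precise as the current ones. The forced pulls give each bad arm about $1/\Delta_{\min}$ samples.

### 4.2 Regret Analysis of *rUCB*

The proof of the following result is in Sec. C.

**Theorem 3.** *For every $z$ and $j$, rUCB satisfies*

$$
\bar r_j(z)\le\begin{cases}(\kappa+o(1))L^2&\text{if $j$ is a first visit},\\ (\phi\kappa+o(1))L^2&\text{if $j$ is an open repeat},\\ CL^{7/4}&\text{if $j$ is a closed repeat}.\end{cases}
$$

*The variant that always uses the level $g_1$ is safe, and it satisfies the same bounds with $\phi$ replaced by $1$.*

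### 4.3 The Optimal Cumulative Regret

**Theorem 4.** *Under Assumption 1, every learner satisfies*

$$
\liminf_{n\to\infty}\frac{\mathbb E[\mathcal R_J]}{\log^2n}\ \ge\ \kappa\,\mathbb E\big[N_{\rm first}+\phi N_{\rm open}\big],
$$

*and rUCB attains this limit. For safe learners the optimal limit is $\kappa\,\mathbb E[N_{\rm first}+N_{\rm open}]$.*

The upper bounds follow by summing Thm. 3 over $j$ and averaging over $z$. For the lower bounds, only the values of $n$ with $\mathbb E[\mathcal R_J]\le L^3$ matter, and Thms. 1 and 2 apply along them.

**Remark (negative transfer).** At leading order, a safe learner gains nothing from transfer until the last model has appeared. An optimal learner gains from the first repeat on.

**Remark (hidden identity).** The lower bound for first visits also holds for a learner that is told the labels, since its proof does not change them. For $d\ge2$, hiding the identity of the task therefore costs nothing at leading order.

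**Remark (unknown number of models).** The proofs use $\rho$ only through the fact that every label sequence has a fixed positive probability. Taking $m=J$, so that no repeat is closed, they also cover tasks generated by a Dirichlet process with concentration $\alpha$, whose base measure is the prior on models. The optimal limit is then

$$
\kappa\Big(\phi J+(1-\phi)\sum_{j=1}^J\frac{\alpha}{\alpha+j-1}\Big).
$$

## 5 Numerical Illustration

We evaluate Thm. 4 for Bernoulli arms with uniform means, at the sizes used by Azar et al.: $m=5$, $K=7$ and uniform $\rho$. Here $\kappa=3/8$.

The sum $N_{\rm first}+N_{\rm open}$ is the coupon collector's time truncated at $J$. As $J$ grows, its mean tends to $mH_m$, where $H_m=\sum_{k\le m}1/k$. The table gives values of the formula for large $J$; they are not simulations.

| Learner | Limit of $\mathbb E[\mathcal R_J]/(\kappa\log^2n)$ |
|---|---|
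| Best without transfer | $J$ |
| Best safe learner | $137/12\approx11.42$ |
| Optimal (*rUCB*) | $67/12\approx5.58$ |
| Lower bound with labels revealed | $5$ |

For uniform $\rho$ and large $J$, safety multiplies the optimal regret by $H_m/(1+\phi(H_m-1))$. With binary rewards this factor tends to $K+4$ as $m$ grows. With three or more reward values it equals $H_m$.

## 6 Conclusions and Open Questions

We determined the optimal Bayes regret of sequential transfer with a finite set of models in the limit of long episodes. The results are asymptotic. The error terms vanish slowly, and the parameters of *rUCB* were chosen to simplify the proofs. Two questions remain.

*Many episodes.* We kept $J$, $m$ and $\rho$ fixed. If they vary with $n$, the lower-order cost of closed repeats accumulates, and the probability of an unseen model may become small enough to change the constants.

*Approximate recurrence.* Our tasks recur exactly. If a returning task is a small perturbation of the old one, more new models can imitate it. It would be interesting to know how the fraction moves from $\phi$ to $1$ as the perturbation grows.

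## A Table of Notation

| Symbol | Explanation |
|---|---|
| $K,m,J,n$ | Numbers of arms, models, episodes, and steps per episode |
| $d+1$ | Number of reward values |
| $z_j$ | Hidden label of episode $j$ |
| $r_j(\Theta,z)$, $\bar r_j(z)$ | Expected regret of episode $j$ given $(\Theta,z)$, and given $z$ |
| $L,\ \xi,\ s_0$ | $\log n,\ L^{-1/8},\ \lceil L^{3/2}\rceil$ |
| $w(s)$ | Confidence radius after $s$ samples |
| $g_1,g_2$ | Full and reduced exploration levels |
| $\mathcal D$ | Set of powers of $1/2$ in $[n^{-1/2},1/L]$ |

## B Proofs of Section 3

Under the prior, $\mu(\nu)$ has a bounded density. Hence $\psi$ is bounded, and the law of each $\Delta_i$ has a bounded density on $(0,1]$. We use this throughout.

We also use two standard facts (Lattimore and Szepesvári, 2020, Lem. 15.1 and Thm. 14.2). Let $P$ and $P'$ be the laws of the first $j$ episodes under fixed $(\Theta,z)$ and $(\Theta',z')$. Then

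$$
D:=\mathrm{KL}(P,P')=\sum_{k\le j}\sum_l\mathbb E[T_l^k\mid\Theta,z]\;\mathrm{KL}\big(\nu_l(\theta_{z_k}),\nu_l(\theta'_{z'_k})\big), \tag{2}
$$

and every event $F$ satisfies $P(F)+P'(F^c)\ge e^{-D}/2$ (the Bretagnolle–Huber inequality).

Fix $z$, $j$ and an arm $i$. Let $\theta=\theta_{z_j}$; means and gaps refer to this model. For $\varepsilon\ge0$ and $\delta>0$, let $A=A_i(\varepsilon,\delta)$ be the event that:

- $\delta\le\Delta_i<2\delta$;
- every arm of $\theta$ gives mass at least $\varepsilon$ to every value in $V$;
- among the arms other than $i$, the largest mean exceeds each remaining mean by at least $\varepsilon$.

Define $W_\varepsilon(\delta)=\mathbb E[\mathbf 1_A\,2\sigma_i^2/\Delta_i]$.

**Lemma 1.** *There are numbers $\kappa_\varepsilon$, with $\kappa_\varepsilon\to\kappa_0=\kappa$ as $\varepsilon\to0$, such that $W_\varepsilon(\delta)\to(4\kappa_\varepsilon/K)\log2$ as $\delta\to0$. For $0\le p\le q$ and $q>0$,*

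$$
\sum_{\delta\in\mathcal D}W_\varepsilon(\delta)\log_+(n^p\delta^{2q})=\Big(\frac{\kappa_\varepsilon\,p^2}{Kq}+o(1)\Big)L^2 .
$$

For the next two lemmas, fix $\varepsilon\in(0,1/4)$ with $\kappa_\varepsilon>0$, and let $\delta\in\mathcal D$. Constants may depend on $\varepsilon$ and $c$, but not on $\delta$. Let $Q$ be the law of $\Theta$ whose density with respect to the prior is

$$
\mathbf 1_A\,\frac{2\sigma_i^2}{\Delta_iW_\varepsilon(\delta)}\ \le\ \frac C\delta .
$$

**Lemma 2.** *Given $\Theta\in A$, one can draw $\nu_i'\in\mathcal P$ from a density at most $C\delta^{-d}$ so that*

$$
\|\nu'_i-\nu_i\|\le C\delta,\qquad \mu(\nu_i')\ge\mu_*+\varepsilon\delta,\qquad \mathrm{KL}(\nu_i,\nu_i')\le(1+4\varepsilon)^2\frac{\Delta_i^2}{2\sigma_i^2}.
$$

**Lemma 3.** *Suppose that $\mathbb E[\mathcal R_J]\le L^c$. Draw $\Theta\sim Q$ and then $\nu_i'$ as in Lem. 2. Let $\Theta'$ be a random tuple of models on the same probability space, $z'$ a label sequence, and $v\in(0,1]$. Assume that:*

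- *(a) in the model played in episode $j$ under $(\Theta',z')$, arm $i$ has distribution $\nu_i'$ and all other arms have mean at most $\mu_*(\theta)$;*
- *(b) $\mathbb E[r_j(\Theta',z')]\le L^C/(\delta v)$;*
- *(c) the terms of Eq. 2 with $(k,l)\ne(j,i)$ have total expectation at most $C$.*

*Then, under the original prior,*

$$
\mathbb E[\mathbf 1_A\Delta_iT_i^j\mid z]\ \ge\ (1+4\varepsilon)^{-2}\,W_\varepsilon(\delta)\,\big(\log_+(n\delta^2v)-C\log L\big).
$$

*Condition (b) holds whenever $\Theta'$ has density at most $L^C/(\delta v)$ with respect to the prior.*

*Proof of Lem. 1.* Let $\psi_\varepsilon$ be defined like $\psi$, with the expectation restricted to distributions whose masses are all at least $\varepsilon$. Let $H$ be the event that the arms other than $i$ satisfy the last two conditions in the definition of $A$, and let $M$ be their largest mean. By independence,

$$
W_\varepsilon(\delta)=\mathbb E\Big[\mathbf 1_H\int_\delta^{2\delta}2\psi_\varepsilon(M-x)\,\frac{dx}x\Big].
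$$

Since $M$ has a density, it is almost surely a Lebesgue point of the bounded function $\psi_\varepsilon$. Dominated convergence gives the limit, with $\kappa_\varepsilon=\frac K2\mathbb E[\mathbf 1_H\psi_\varepsilon(M)]$. Monotone convergence gives $\kappa_\varepsilon\to\kappa$.

All $\delta\in\mathcal D$ are at most $1/L$, so the limit is approached uniformly on $\mathcal D$. Finally,

$$
\log2\sum_{\delta\in\mathcal D}\log_+(n^p\delta^{2q})=\int_0^{pL/(2q)}(pL-2qx)\,dx+O(L\log L)=\frac{p^2L^2}{4q}+O(L\log L).\qquad\square
$$

*Proof of Lem. 2.* For $x\in V$, let

$$
\bar\nu(x)=\nu_i(x)\Big(1+(1+2\varepsilon)\Delta_i\,\frac{x-\mu_i}{\sigma_i^2}\Big).
$$

These weights sum to one and have mean $\mu_*+2\varepsilon\Delta_i$. Draw $\nu_i'$ uniformly from the ball of radius $\varepsilon^2\delta$ around $\bar\nu$ in the affine hull of $\mathcal P$. On $A$, the variance $\sigma_i^2$ is bounded below by a positive constant. Hence $\|\nu_i'-\nu_i\|\le C\delta$, and $\nu_i'\in\mathcal P$ for large $n$. The claims on the density and on the mean follow.

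Let $\|h\|_\chi^2=\sum_xh(x)^2/\nu_i(x)$. Then

$$
\|\bar\nu-\nu_i\|_\chi=(1+2\varepsilon)\Delta_i/\sigma_i,\qquad \|\nu_i'-\bar\nu\|_\chi\le\varepsilon^{3/2}\delta\le\varepsilon\Delta_i/\sigma_i .
$$

A Taylor expansion gives $\mathrm{KL}(\nu_i,\nu_i')=(\frac12+O(\delta))\|\nu_i'-\nu_i\|_\chi^2$, which proves the last claim. $\square$

*Proof of Lem. 3.* Every label sequence has a fixed positive probability, so $\bar r_j(z)$ and $\bar r_j(z')$ are at most $CL^c$. This proves the last sentence of the lemma. It also gives

$$
\mathbb E_Q[r_j(\Theta,z)]\le CL^c/\delta. \tag{3}
$$

In episode $j$, arm $i$ has gap at least $\delta$ under $(\Theta,z)$. By (a), every other arm has gap at least $\varepsilon\delta$ under $(\Theta',z')$. The Bretagnolle–Huber inequality for the event $\{T_i^j\ge n/2\}$ gives

$$
r_j(\Theta,z)+r_j(\Theta',z')\ge\frac{\varepsilon\delta n}4e^{-D}.
$$

Take expectations, and use Eq. 3, (b) and Jensen's inequality. This yields $\mathbb E[D]\ge\log(n\delta^2v)-C\log L$. On the other hand, Eq. 2, (c), Lem. 2 and the definition of $Q$ give

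$$
\mathbb E[D]\le(1+4\varepsilon)^2\,\frac{\mathbb E[\mathbf 1_A\Delta_iT_i^j\mid z]}{W_\varepsilon(\delta)}+C.
$$

The two bounds prove the claim when $n\delta^2v\ge1$. Otherwise the claim is trivial. $\square$

*Proof of Thm. 1.* We may assume $c\ge1$. Suppose that Lem. 3 applies for all $i$ and all $\delta\in\mathcal D$, with $n\delta^2v=n^p\delta^{2q}$. For fixed $i$ the events $A_i(\varepsilon,\delta)$ are disjoint, and $|\mathcal D|=O(L)$. Sum over $\delta$ and $i$, apply Lem. 1, and let $\varepsilon\to0$. We obtain

$$
\bar r_j(z)\ge(\kappa p^2/q-o(1))L^2. \tag{4}
$$

It remains to construct $(\Theta',z')$.

*First visit.* Take $z'=z$, and obtain $\Theta'$ by replacing arm $i$ of $\theta$ with $\nu_i'$. Condition (a) is clear. No earlier episode uses $\theta$, so the terms in (c) vanish.

The transition from $\nu_i$ to $\nu_i'$ has density at most $C\delta^{-d}\mathbf 1\{\|\nu_i'-\nu_i\|\le C\delta\}$. The integral of this bound over $\nu_i$ is at most $C$, so $\Theta'$ has density at most $C/\delta$. Thus $v=1$, and Eq. 4 holds with $p=q=1$.

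*Open repeat.* There is nothing to prove for $d\ge2$, so let $d=1$. A distribution is then determined by its mean. On $A$, lowering a mean by a small amount $x$ costs a divergence of at most $Cx^2$. Call the $K-2$ arms other than $i$ and the best arm the *bad* arms. Their gaps are at least $\varepsilon$.

Let $y$ be a label that does not occur before episode $j$. Obtain $z'$ from $z$ by replacing $z_j$ with $y$. Obtain $\Theta'$ from $\Theta$ by replacing $\theta_y$ with the following modified copy of $\theta$:

- arm $i$ has distribution $\nu_i'$;
- the mean of the best arm is lowered by a uniform amount in $[0,n^{-1/2}]$;
- the mean of each bad arm is lowered by a uniform amount in $[0,\sqrt\delta\,L^{-c}]$.

The uniform amounts are drawn independently. Condition (a) holds.

The first $j-1$ episodes have the same law under $(\Theta,z)$ and $(\Theta',z')$. In episode $j$, the best arm contributes at most $n\cdot C/n$ to Eq. 2. The bad arms contribute at most $C\delta L^{-2c}r_j(\Theta,z)/\varepsilon$, whose expectation is bounded by Eq. 3. So (c) holds.

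The models other than the $y$-th have joint density at most $C/\delta$. Given them, the modified copy has density at most $L^C\delta^{-1}n^{1/2}\delta^{-(K-2)/2}$. So (b) holds with $v=n^{-1/2}\delta^{K/2}$. Then $n\delta^2v=n^{1/2}\delta^{(K+4)/2}$, and Eq. 4 holds with $p^2/q=1/(K+4)$. $\square$

*Proof of Thm. 2.* Take $y$ and $z'$ as above.

For part 1, replace $\theta_y$ with a copy of $\theta$ in which only arm $i$ is changed, to $\nu_i'$. Condition (a) holds, and the terms in (c) vanish. The copy has $\Delta_{\min}\ge\varepsilon\delta$, so safety gives (b) with $v=1$. Eq. 4 holds with $p=q=1$.

For part 2, modify the construction for open repeats. The copy keeps the bad arms of $\theta$ unchanged. Instead, in $\Theta'$ we lower the mean of each bad arm of the *old* model $\theta$ by an independent uniform amount in $[0,L^{-c}]$.

The bad arms now enter Eq. 2 only in the earlier episodes with label $z_j$. By hypothesis they contribute at most $CL^{-2c}L^c/\varepsilon^2$, so (c) holds. Compared with the previous density computation, each bad arm contributes a factor $CL^c$ in place of $CL^c/\sqrt\delta$. So (b) holds with $v=n^{-1/2}\delta$. Eq. 4 holds with $p=1/2$ and $q=3/2$, and $p^2/q=1/6$. $\square$

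## C Proofs of Section 4

Fix $z$. Given $\Theta$, we draw in advance an independent table of $n$ rewards for each episode and arm. Let $\mathcal E$ be the event that $\|\hat\nu_{i,s}-\nu_i\|\le w(s)$ for all episodes, all arms and all $s\le n$. Hoeffding's inequality, applied to each coordinate, gives $\mathbb P(\mathcal E^c\mid\Theta)\le Cn^{-3}$. The expected regret incurred outside $\mathcal E$ is therefore $O(n^{-2})$.

On $\mathcal E$, records with the same label are never separated. Also $w(s_0)\le C\xi^2\le\xi/2$. Hence on $\mathcal E$, for $s\ge s_0$ and $g\in\{g_1,g_2\}$,

$$
\sigma_i^2+\xi/2\le\hat\sigma^2_{i,s}+\xi\le\sigma_i^2+2\xi,\qquad |B_{i,s}(g)-\mu_i|\le2w(s). \tag{5}
$$

An index pull of a suboptimal arm $i$ is *regular* if its index is at least $\mu_*-\xi\Delta_i$, and *erroneous* otherwise. Define

$$
N_i(g)=\#\{s\in[s_0,n]:B_{i,s}(g)\ge\mu_*-\xi\Delta_i\}.
$$

Arm $i$ has at most $N_i(g_1)$ regular pulls. It has at most $N_i(g_2)$ if only the level $g_2$ is used. On $\mathcal E$, Eq. 5 gives $N_i(g_1)\le CL/\Delta_i^2$, and so

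$$
\sum_i\Delta_iN_i(g_1)\le Z:=\sum_{i:\Delta_i>0}\min\{n\Delta_i,\ CL/\Delta_i\},\qquad \mathbb E[Z]\le CL^2,\qquad Z\le C\sqrt{nL}. \tag{6}
$$

Let $\mathrm{Err}_j$ be the regret of the erroneous pulls of episode $j$, multiplied by $\mathbf 1_{\mathcal E}$. We say that arm $i$ is *underestimated at level $u$* in an episode if, for some $s\in[s_0,n]$,

$$
\hat\mu_{i,s}+\sqrt{2(\sigma_i^2+\xi/2)u/s}<\mu_i+1/\sqrt s .
$$

This event depends only on the model and the reward table of that episode, and it shrinks as $u$ grows.

**Lemma 4.** *For $\sqrt L\le u\le2L$ and any model, an arm is underestimated at level $u$ with probability at most $L^2e^{-u}$.*

**Lemma 5.** *For $g\in\{g_1,g_2\}$, with $p$ and $q$ as in Eq. 1,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_i\Delta_iN_i(g)\Big]\le(\kappa p^2/q+o(1))L^2.$$

**Lemma 6.** *We have*
$$\mathbb E[\mathrm{Err}_j]\le L^Ce^{-\sqrt L}\Big(1+\sum_{k<j}\bar r_k(z)\Big).$$
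*For the variant that always uses $g_1$, we also have $\mathbb E[\mathrm{Err}_j\mid\Theta]\le C/\Delta_{\min}$.*

**Lemma 7.** *On $\mathcal E$, the number of initial and forced pulls in episode $j$ is at most*

$$
C\Big(L^{3/2}+\sum_{i:\Delta_i>0}\min\{\sqrt n,\ \sqrt L/\Delta_i\}+\mathrm{Err}_j\Big).
$$

*The expectation of this bound is at most $C(L^{3/2}+\mathbb E[\mathrm{Err}_j])$.*

**Lemma 8.** *On $\mathcal E$, only closed repeats commit, and they commit to a record with the current label. If $\|\nu_1(\theta_y)-\nu_1(\theta_{y'})\|>4w(s_0)$ for all labels $y\ne y'$, then on $\mathcal E$ every closed repeat commits.*

**Lemma 9.** *Let $j$ be an open repeat, and let $k$ be the first episode with the same label. Suppose that $\mathcal E$ holds, that $\Delta_{\min}\ge L/\sqrt n$, and that no arm is underestimated at level $\sqrt L$ in episode $k$ or $j$. Then the record of episode $k$ matches at every index pull of episode $j$.*

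*Proof of Lem. 4.* We drop the index $i$. For large $n$,

$$
\sqrt{2u}\Big(\sqrt{\sigma^2+\xi/2}-\sqrt{\sigma^2+\xi/4}\Big)\ge L^{1/4}\xi/8\ge1.
$$

So underestimation implies $s(\mu-\hat\mu_s)\ge\sqrt{2(\sigma^2+\xi/4)us}$ for some $s\in[s_0,n]$.

Cover $[s_0,n]$ by at most $L^2$ intervals $[N,N']$ with $N\ge s_0$ and $N'=(1+\xi/4)N$. For one such interval, let $x=\sqrt{2(\sigma^2+\xi/4)uN}$. The maximal form of Bernstein's inequality (Freedman, 1975) states that

$$
\mathbb P\Big(\max_{s\le N'}s(\mu-\hat\mu_s)\ge x\Big)\le\exp\Big(-\frac{x^2}{2(N'\sigma^2+x/3)}\Big).
$$

Here $N'\sigma^2\le N(\sigma^2+\xi/16)$ and $x\le2\sqrt{LN}\le2N\xi^2$. Hence $N'\sigma^2+x/3\le N(\sigma^2+\xi/4)$, and the probability is at most $e^{-u}$. A union bound over the intervals concludes. $\square$

*Proof of Lem. 5.* Fix a model with $\Delta_i\in[\delta,2\delta)$ for some $\delta\in\mathcal D$. Set

$$
u=g(\Delta_i^{-2})\le\log_+(n^p\delta^{2q})+\sqrt L+C,\qquad t=\frac{2(\sigma_i^2+2\xi)u}{(1-2\xi)^2\Delta_i^2}.
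$$

Since $\xi\sqrt L\ge1$, we have $t\ge\Delta_i^{-2}$, so $g(s)\le u$ for $s\ge t$. For such $s$, Eq. 5 gives $B_{i,s}(g)\le\hat\mu_{i,s}+(1-2\xi)\Delta_i$ on $\mathcal E$. Thus $s\ge t$ is counted in $N_i(g)$ only if $\hat\mu_{i,s}\ge\mu_i+\xi\Delta_i$. Summing Hoeffding's inequality over $s$,

$$
\mathbb E[\mathbf 1_{\mathcal E}\Delta_iN_i(g)\mid\Theta]\le\Delta_it+\frac1{2\xi^2\Delta_i}\le\frac{2\sigma_i^2}{\Delta_i}\log_+(n^p\delta^{2q})+\frac{C\xi L}{\Delta_i}.
$$

Integrate over the prior, and sum over $\delta$ and $i$. By Lem. 1 with $\varepsilon=0$, the first term gives $(\kappa p^2/q+o(1))L^2$. The second gives $O(\xi L^2)$.

The remaining gaps satisfy $\Delta_i\le2n^{-1/2}$ or $\Delta_i\ge1/L$. Since $\Delta_iN_i(g)\le\min\{n\Delta_i,CL/\Delta_i\}$ on $\mathcal E$, they contribute $O(L\log L)$. $\square$

*Proof of Lem. 6.* We write $\lesssim$ for inequality up to a factor $L^C$. Consider an erroneous pull of arm $i$ at level $g$. Let $s$ and $t$ be the powers of two such that the best arm has count in $[s,2s)$ and arm $i$ has count in $[t,2t)$.

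The index of the best arm is below $\mu_*-\xi\Delta_i$. On $\mathcal E$, Eq. 5 then has two consequences:

- $\xi\Delta_i\le2w(s)$, and hence $\Delta_i\le L/\sqrt s$.
- The best arm is underestimated at level $g(2s)\ge g(s)-C$. By Lem. 4, this has probability $\lesssim e^{-g(s)}$ given $\Theta$.

There are $O(L^2)$ choices of $(i,g,s,t)$, and the pulls belonging to one choice cost at most $t\Delta_i$. We will use the bound

$$
\mathbb E\big[\Delta_i\mathbf 1\{\Delta_i\le L/\sqrt s\}\big]\lesssim1/s. \tag{7}
$$

*Case 1: $g=g_1$ or $t\le s$.* In both situations $te^{-g(s)}\le se^{-\sqrt L}$. Given $\Theta$, the expected cost is therefore

$$
\lesssim s\Delta_i\,e^{-\sqrt L}\,\mathbf 1\{\Delta_i\le L/\sqrt s\}.
$$

This is $\lesssim e^{-\sqrt L}/\Delta_i$, which proves the claim about the variant. By Eq. 7, its mean is $\lesssim e^{-\sqrt L}$.

*Case 2: $g=g_2$, $t>s$, and a record with another label $y$ matches.* Two arms have count at least $s$ and the pull is not forced, so every arm has count at least $\sqrt s$. On $\mathcal E$, matching implies that for every arm $l$,

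$$
\|\nu_l(\theta_y)-\nu_l(\theta_{z_j})\|\le2w(T_l)+2w(T_l')\le2(1+L)\,w(T_l).
$$

These distances are $\lesssim t^{-1/2}$ for arm $i$, $\lesssim s^{-1/2}$ for the best arm, and $\lesssim s^{-1/4}$ for the other $K-2$ arms.

The models $\theta_y$ with $y\neq z_j$ are independent of $\theta_{z_j}$ and of the reward table of episode $j$. So the conditional probability that one of them is this close is $\lesssim(t^{1/2}s^{K/4})^{-d}$. With Eq. 7, the expected cost is

$$
\lesssim\frac ts\,\big(t^{1/2}s^{K/4}\big)^{-d}\,e^{-g_2(s)}.
$$

For $d=1$ this is at most $\sqrt n\,s^{-(K+4)/4}e^{-g_2(s)}\le e^{-\sqrt L}$. For $d\ge2$ the factor in front of the exponential is at most one, and the same bound holds.

*Case 3: $g=g_2$, and the record of an episode $k<j$ with the same label matches.* We bound all these pulls together. The count of arm $i$ is at most $L^2T_i^k$, so their total cost is at most $L^2\mathcal R^k$. They occur only if the best arm is underestimated at level $\sqrt L$ in episode $j$. Given $\Theta$ and the earlier episodes, this has probability at most $L^2e^{-\sqrt L}$. $\square$

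*Proof of Lem. 7.* A committed episode has $Ks_0$ such pulls. In any other episode, let $T$ be the largest final count of a suboptimal arm, and let $I$ be the largest number of index pulls of a suboptimal arm.

Since $T_{(2)}\le T$ at all times, each arm has at most $s_0+\sqrt T+1$ initial and forced pulls. Hence $T\le s_0+\sqrt T+1+I$, which gives

$$
T\le C(s_0+I). \tag{8}
$$

The total number of initial and forced pulls is therefore at most $C(s_0+\sqrt I)$.

Let $E_i$ be the number of erroneous pulls of arm $i$. Then $\sqrt I\le\sum_{i:\Delta_i>0}(\sqrt{N_i(g_1)}+\sqrt{E_i})$. On $\mathcal E$ we have $\sqrt{N_i(g_1)}\le C\min\{\sqrt n,\sqrt L/\Delta_i\}$. Distinguishing whether $\sqrt{E_i}\le1/\Delta_i$ or not, we also have $\sqrt{E_i}\le\min\{\sqrt n,1/\Delta_i\}+\Delta_iE_i$. This proves the bound. Its expectation follows from $\int_0^1\min\{\sqrt n,\sqrt L/x\}\,dx\le CL^{3/2}$. $\square$

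*Proof of Lem. 8.* On $\mathcal E$, any $m$ pairwise separated records carry all $m$ labels, so an episode that commits is a closed repeat. The current record is not separated from the one with its own label, so that is the one selected.

In particular, first visits do not commit, and they all leave records. Under the distance condition, any two records with different labels are separated by arm 1, because all counts are at least $s_0$. In a closed repeat, the records of the $m$ first visits then meet the condition for committing. $\square$

*Proof of Lem. 9.* Neither episode commits, by Lem. 8. In both episodes, Eq. 5 gives $B_{l,s}(g)\ge\mu_l+1/\sqrt s$ for every arm $l$. In particular no pull is erroneous, and a suboptimal arm $l$ has at most $CL/\Delta_l^2$ index pulls.

By Eq. 8, $T\le CL^{3/2}/\Delta_{\min}^2=o(n)$. Thus in both episodes every suboptimal arm satisfies

$$
T_l\le s_0+\sqrt T+1+CL/\Delta_l^2\le CL^{3/2}\max\{\Delta_l^{-2},\Delta_{\min}^{-1}\}. \tag{9}
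$$

Now consider the last pull of the best arm in episode $k$. It is made at a count of at least $n/2$, so it is an index pull. At that step, every suboptimal arm $l$ satisfies

$$
\mu_l+T_l^{-1/2}\le B_{l,T_l}(g)\le\mu_*+2w(n/2)\le\mu_*+\Delta_{\min}.
$$

Hence $T_l\ge1/(4\Delta_l^2)$. It follows that $T_{(2)}\ge1/(4\Delta_{\min}^2)$. The step is not forced, so also $T_l\ge1/(2\Delta_{\min})$. Therefore

$$
T_l^k\ge\tfrac14\max\{\Delta_l^{-2},\Delta_{\min}^{-1}\}.
$$

With Eq. 9, this gives $T_l^j\le L^2T_l^k$ for every suboptimal arm. The same holds for the best arm, which has at least $n/2$ pulls in episode $k$. The two records have the same label, so they are not separated. $\square$

*Proof of Thm. 3.* On $\mathcal E$, an episode that commits to the record of episode $k$ has regret at most $Ks_0+K\mathcal R^k$, because the chosen arm had at least $n/K$ pulls in episode $k$. With Eq. 6 and Lems. 6 and 7, induction on $j$ gives

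$$
\bar r_j(z)=O(L^2),\qquad \mathbb E[\mathrm{Err}_j]=o(1).
$$

Initial, forced and erroneous pulls thus cost $O(L^{3/2})$ in every episode. It remains to bound the regular pulls and the pulls made after committing.

*First visits.* On $\mathcal E$ they do not commit. Lem. 5 with $g_1$ gives $(\kappa+o(1))L^2$.

*Open repeats.* On $\mathcal E$ they do not commit. Under the hypotheses of Lem. 9 only $g_2$ is used, and Lem. 5 gives $(\phi\kappa+o(1))L^2$.

When those hypotheses fail on $\mathcal E$, we bound the regret of the regular pulls by $Z$. By Eq. 6, the event $\Delta_{\min}<L/\sqrt n$ contributes at most $C\sqrt{nL}\cdot L/\sqrt n=CL^{3/2}$. By Lem. 4, underestimation contributes at most $CL^2e^{-\sqrt L}\,\mathbb E[Z]=o(1)$.

*Closed repeats.* Given the current model, the distance condition of Lem. 8 fails with probability at most $Cw(s_0)\le CL^{-1/4}$. So regular pulls contribute at most $CL^{-1/4}\mathbb E[Z]\le CL^{7/4}$.

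Now suppose that $\mathcal E$ holds and that the episode commits to a suboptimal arm $i$, taken from the record of episode $k$. That arm had at least $n/K$ pulls in episode $k$. At most $s_0+\sqrt n+1$ of them were initial or forced, and at most $CL/\Delta_i^2$ were regular.

If $\Delta_i\ge C'\sqrt{L/n}$ for a large enough constant $C'$, then at least $n/(2K)$ of these pulls were erroneous. In that case $n\Delta_i\le2K\,\mathrm{Err}_k$, which has expectation $o(1)$. Smaller gaps contribute at most

$$
\sum_i\mathbb E\big[n\Delta_i\mathbf 1\{\Delta_i<C'\sqrt{L/n}\}\big]=O(L).
$$

*The variant.* The same proof applies, with open repeats treated like first visits. For safety, condition on $\Theta$. By Eq. 6, the second claim of Lem. 6, and Lem. 7, the expected regret incurred without committing is at most $CL^{3/2}/\Delta_{\min}$. The bound $Ks_0+K\mathcal R^k$ extends this to committed episodes. $\square$

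## D Related Work

**Bayes regret of a single task.** The $\log^2n$ law and the exploration level $\log(n/s)$ are due to Lai (1987); see also Kaufmann (2018). For $J=1$ and $d=1$, Thm. 4 is a version of Lai's theorem. The new content concerns the repeats.

**Known sets of models.** When $\Theta$ is known, the optimal logarithmic regret was found by Agrawal et al. (1989) and Graves and Lai (1997). It is often bounded (Lattimore and Munos, 2014). Lattimore and Szepesvári (2017) showed that optimistic algorithms can neglect informative bad arms when the structure is known. In our setting the bad arms also serve to build the record by which a later episode is recognized.

**Unknown sets of models.** Azar et al. (2013) and Maillard and Mannor (2014) give regret bounds for latent models, and Kwon et al. (2022) give sample complexity bounds for short episodes. Basu et al. (2021) and Hong et al. (2021) bound the Bayes regret of Thompson sampling under hierarchical and mixture priors. None of these works determines the optimal leading constant for hidden recurring tasks.

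**Transfer between two tasks.** Prevost et al. (2025) obtain exact logarithmic constants when the target task is known to lie within a given distance of the source. Here the learner does not know whether the two tasks are related at all. Xu et al. (2024) show that low regret on one task can hurt the next when the environment changes. Part 2 of Thm. 2 exhibits a related effect for identical tasks.

**Techniques.** The index follows the variance-based indices of Audibert et al. (2009), and the peeling in Lem. 4 follows Garivier and Cappé (2011). Part 1 of Thm. 2 is the argument of Lai and Robbins (1985), integrated over the prior. The factor $n^{-d/2}$ in favor of an exact match is familiar from Bayesian model selection (Schwarz, 1978). What differs here is that the learner chooses, and pays for, the precision with which each arm is compared. That choice produces the constant $1/(K+4)$.
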